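\documentclass[12pt]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pen}{pen}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

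\title[Optimal Algorithms for Weak Quadratic Observations]{Optimal Algorithms for All Weak Quadratic Observations of a Gaussian Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a Gaussian signal observed through an arbitrary family of quadratic forms in Gaussian noise. This covers spiked matrix models with any variance profile, any correlations between noise entries, any aspect ratio, several views and growing rank. We give one polynomial-time estimator whose error exceeds the Bayes error by at most $Cv^c$ times the energy of the signal. Here $v^2/2$ is the largest signal-to-noise ratio of a linear statistic of the data, and $C,c$ are universal constants. Thus no such model has a statistical-to-computational gap when $v\to0$, however slowly. We assume no structure, no spectral gap and no bound on the overall signal strength. The algorithm is a convex regression on the top of the spectrum of a matrix that generalizes the one of Pak, Ko and Krzakala. We compute its error and the recovery threshold. When the signal strength is bounded, we show that the same error is achieved for a large class of non-Gaussian priors, over which the estimator is therefore asymptotically minimax.
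\end{abstract}

\maketitle

\section{Introduction}
A basic question about spiked matrix models is whether the best possible error can be reached in polynomial time. For a Gaussian spike in homogeneous noise it can, by principal component analysis (PCA) \cite{BBP,LM}. For inhomogeneous noise PCA is suboptimal. Pak, Ko and Krzakala \cite{PKK} considered block-constant variance profiles, linearized an approximate message passing (AMP) iteration, and found a transformed matrix that repairs this defect. Similar matrices have since been found for other noise structures, each with its own analysis. We show that no structure is needed.

Let $x\sim\mathcal N(0,I_N)$ and let $A_1,\dots,A_L$ be arbitrary known symmetric $N\times N$ matrices, not all zero. We observe
\begin{equation}\label{eq:model}
y=F+z,\qquad F_k=\tfrac12\big(x^\top A_kx-\tr A_k\big),
\end{equation}
where $z\sim\mathcal N(0,I_L)$ is independent of $x$. Any centered Gaussian prior and any nondegenerate Gaussian noise can be absorbed into the $A_k$. The goal is to estimate $F$, since $x$ is identifiable only up to the symmetries of the model. We write $\MMSE=\E\|F-\E[F|y]\|^2$ and
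\begin{equation}\label{eq:vT}
T=2\,\E\|F\|^2=\sum_k\|A_k\|_F^2,\qquad v^2=2\,\|\Cov F\|=\big\|(\tr A_kA_l)_{k,l}\big\|.
\end{equation}
We call the observations \emph{weak} if $v\to0$. This says that every fixed linear statistic of $y$ is dominated by noise.

The inhomogeneous spiked Wigner model is $Y=xx^\top/\sqrt N+W\odot\sqrt\Delta$, with $W$ a GOE matrix. It has $v^2=2\max_{ij}(N\Delta_{ij})^{-1}$, and we allow $\Delta_{ij}=\infty$. More generally, let $X\in\R^{n\times r}$ be standard Gaussian and let $Y=XX^\top/\sqrt n+W$, where $W$ is a symmetric Gaussian matrix with any covariance operator $\boldsymbol\Delta$. Then
\begin{equation}\label{eq:example}
F=\boldsymbol\Delta^{-1/2}(XX^\top-rI)/\sqrt n,\qquad v^2=4r\|\boldsymbol\Delta^{-1}\|/n .
\end{equation}
For a covariance bounded below, every rank $r=o(n)$ is therefore weak. Rectangular spikes, correlated views and spikes passed through linear filters also have the form \eqref{eq:model}. \textbf{We prove the following.}
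\begin{itemize}[wide=1pt,topsep=2pt]
\item One polynomial-time estimator has error at most $\MMSE+Cv^cT$ for every family $(A_k)$, with universal constants (Theorem~\ref{thm:main}). Weak quadratic observations of a Gaussian signal have no statistical-to-computational gap.
\item This error is given by the largest solution of a matrix fixed-point equation (Theorem~\ref{thm:formula}). The resulting recovery criterion extends the threshold $\lambda(\Delta)=1$ of \cite{PKK}.
\item At bounded signal strength, the estimator keeps its performance for non-Gaussian symmetric priors. The Gaussian prior is thus least favourable among them, and the minimax error is reached in polynomial time (Theorem~\ref{thm:univ}).
\end{itemize}

\paragraph{\textbf{Related work}}
The information-theoretic limits for block profiles and related models of fixed rank were found in \cite{Ree,CMX,BR,GKKZ}. The spectral transition conjectured in \cite{PKK} was proved for block profiles in \cite{MKK} and \cite{BCSvH}. De and Kunisky \cite{DK} proved lower bounds for general profiles and suggested that the same matrix remains optimal for them. Zhang and Mondelli \cite{ZM} treated a rank-one spike with separable noise covariance. Under a technical condition, their spectral estimator reaches the recovery threshold, and it reaches the Bayes error for one factor when the correlations are one-sided. Yang, Sen and Lu \cite{YSL} and Du, Hu and Lepsveridze \cite{DHL} found optimal spectral thresholds for a fixed number of correlated views.

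These algorithmic results rest on an outlier that separates from the bulk of the spectrum. In the generality of \eqref{eq:model} there need be no such outlier, and our proof runs in the opposite direction. We start from the posterior mean and show, by one integration by parts, that it is an approximate eigenvector. We use neither AMP nor state evolution.

Several tools are borrowed. The parameter $v$ is the intrinsic freeness parameter of Bandeira, Boedihardjo and van Handel \cite{BBvH}, whose comparison theorem we use in Section~\ref{sec:error}. Adding a little side information to control a posterior covariance is standard, see \cite{EAM}, and so is integrating an error curve to obtain the mutual information \cite{DAM}. The splitting of Gaussian data is described in \cite{LDWR}. The regularizer $\tr X^{1/2}$ in Lemma~\ref{lem:width} comes from spectral sparsification \cite{ALO}. The Perron--Frobenius step in Lemma~\ref{lem:dyson} follows \cite{AEK}.

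\section{Main results}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_F=\|\cdot\|_2$, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius products. For a projector $P$ we put $P^\perp=I-P$. Outside the appendix, $C$ denotes a universal constant. Define
\[
\cA X=(\tr A_kX)_k,\qquad \cA^*y=\sum_ky_kA_k,\qquad \cS X=\sum_kA_kXA_k,\qquad \cE(X)=\langle X,\cS X\rangle .
\]
Then $\|\cA X\|\le v\|X\|_F$. The matrix $D=\cS I$ measures the signal strength in each direction, and $\tr D=T$.

\paragraph{\textbf{A spectral algorithm}}
Put
\begin{equation}\label{eq:H}
\Lambda=I+D,\qquad H=\Lambda^{-1/2}(\cA^*y)\Lambda^{-1/2}.
\end{equation}
Then $\Lambda^{1/2}(I-H)\Lambda^{1/2}=I-\tilde Y$ with $\tilde Y=\cA^*y-D$. For a variance profile, $\tilde Y$ is the matrix $\frac{1}{\sqrt N\Delta}\odot Y-\diag(\frac1{N\Delta}\one)$ of \cite{PKK}, up to a diagonal matrix of norm at most $v^2$.

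For band profiles or growing rank, many eigenvalues of $H$ are close to $1$, and their eigenvectors have to be combined. We do this by regression. Given $\alpha\in(0,\frac14]$, let $\delta=\alpha^6$ and
\[
P=\one_{[1-\delta,\infty)}(H),\qquad \Pi=\one_{[\alpha,\infty)}(D),\qquad B_k=\Lambda^{-1/2}\Pi A_k\Pi\Lambda^{-1/2}.
\]
Let $\cB X=(\tr B_kX)_k$ and $\cS_BX=\sum_kB_kXB_k$, and define the convex penalty
\begin{equation}\label{eq:pen}
\pen(X)=\delta^{-1}\tr(P^\perp X)+\alpha\big(\tr X+\|\cS_BX\|_F^2\big).
\end{equation}
The algorithm has three steps.
\begin{enumerate}
\item Draw an independent $w\sim\mathcal N(0,I_L)$. Set $y'=\sqrt{1-\alpha}\,y+\sqrt\alpha\,w$ and $y''=y-\sqrt{(1-\alpha)/\alpha}\,w$.
\item Build $\cB$ and $\pen$ as above from the matrices $\sqrt{1-\alpha}\,A_k$ and the data $y'$.
\item Output $\hat F_\alpha=\frac12\cB\hat X$, where $\hat X$ minimizes $\|y''-\frac12\cB X\|^2+\pen(X)$ over $X\succeq0$.
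\end{enumerate}
This takes two diagonalizations and one convex quadratic program over the semidefinite cone. It suffices to solve the program to accuracy $\alpha T$, so the running time is polynomial.

\begin{theorem}[Bayes optimality]\label{thm:main}
For every family $(A_k)$ and every $\alpha$ with $v^{1/10}\le\alpha\le\frac14$,
\[
\E\|\hat F_\alpha-F\|^2\le\MMSE+C\big(\alpha+v^{1/44}\big)T .
\]
\end{theorem}

The choice $\alpha=v^{1/10}$ gives an excess error $Cv^{1/44}T$. If $v>4^{-10}$, the zero estimator has this property. We have not tried to optimize the exponent.

\begin{remark}
The excess error equals $\E\|\hat F_\alpha-\E[F|y]\|^2$, so the algorithm approximates the posterior mean itself. In particular, if $\boldsymbol\Delta$ has bounded condition number in \eqref{eq:example}, it also yields an estimator of $XX^\top$ that is asymptotically Bayes optimal in the unweighted Frobenius norm.
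\end{remark}

\paragraph{\textbf{The optimal error}}
For $t\ge0$ and $R\succeq0$, consider
\begin{align}
Q&=I-(I+R+t\,\cS Q)^{-1},\qquad Q\succeq0,\label{eq:dyson}\\
\Phi(t,R)&=\max_{0\preceq Q\prec I}\Big\{\frac t4\cE(Q)+\frac12\langle R,Q\rangle+\frac12\tr\big(Q+\log(I-Q)\big)\Big\}.\label{eq:Phi}
\end{align}
For $R=0$, equation \eqref{eq:dyson} has a largest solution $Q_t$ (Lemma~\ref{lem:dyson}). It is the matrix form of the Bayes fixed point of \cite{PKK,GKKZ} for a Gaussian prior.

\begin{theorem}[Value of the optimal error]\label{thm:formula}
For every family $(A_k)$,
\[
\Big|I(x;y)-\frac T4+\Phi(1,0)\Big|\le Cv^{1/22}T,\qquad \Big|\MMSE-\frac{T-\cE(Q_1)}2\Big|\le Cv^{1/44}T .
\]
\end{theorem}

The zero estimator has error $T/2$. Along a sequence of models, \emph{weak recovery} means an error of at most $(1-\varepsilon)T/2$ for some fixed $\varepsilon>0$.

\begin{corollary}[The transition]\label{cor:threshold}
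Let $\gamma=T^{-1}\max_{0\preceq B\preceq I}\big(\cE(B)-\|B\|_F^2\big)$. Then
\[
\gamma^3/12\le\cE(Q_1)/T\le2\sqrt\gamma .
\]
Hence, when $v\to0$, weak recovery is possible in polynomial time if $\liminf\gamma>0$, and is impossible for every estimator if $\gamma\to0$.
\end{corollary}

For a variance profile, put $S_{ij}=(N\Delta_{ij})^{-1}$. Then $\cS X=\diag(S\diag X)+S\odot X$ for symmetric $X$. For a fixed block profile, $\liminf\gamma>0$ is therefore the condition $\lambda(\Delta)=\lim\|S\|>1$ of \cite{PKK}.

\paragraph{\textbf{Other priors}}
We now keep \eqref{eq:model} and the algorithm, and change the law of $x$.

\begin{theorem}[Minimax optimality]\label{thm:univ}
Consider a sequence of models with $v\to0$ and $\|D\|\le\kappa$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item the $x_i$ are i.i.d.\ from a fixed symmetric law with variance one and finite moments of all orders, or
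\item $x=\varphi(g)$, where $g$ is standard Gaussian, $\varphi$ is odd and $\kappa$-Lipschitz, and $\E xx^\top=I$.
\end{enumerate}
Then, for every fixed $\alpha\in(0,\frac14]$,
\[
\limsup\frac1N\Big(\E\|\hat F_\alpha-F\|^2-\frac{T-\cE(Q_1)}2\Big)\le C_\kappa\sqrt\alpha .
\]
\end{theorem}

Both classes contain the Gaussian prior (take $\kappa\ge1$). By Theorem~\ref{thm:formula}, no estimator can guarantee a smaller error over either class, up to $o(N)$.

\paragraph{\textbf{Statistical to computational gaps}}
Theorem~\ref{thm:main} shows that the structure of the noise alone never creates a gap. Gaps are believed to appear, even for weak observations, when the prior is sparse \cite{LM,PKK} or when the quadratic forms are replaced by cubic ones \cite{MR}. We prove nothing about hardness in those cases, and we do not know what happens in general when $v$ is of order one. The formula of Theorem~\ref{thm:formula} does fail there. For $A_k=ve_ke_k^\top$ with $v<1$ we have $Q_1=0$, while a linear estimator already improves on $T/2$ by a multiple of $v^2T$.

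\section{The posterior mean is an approximate eigenvector}\label{sec:posterior}

Until the appendix, $x$ is standard Gaussian and $v\le1$.

\paragraph{\textbf{Gaussian identities}}
For a vector field $\xi$ on $\R^N$, put $\nabla^*\xi=\langle x,\xi\rangle-\operatorname{div}\xi$. Then \cite{NP}
\begin{equation}\label{eq:ibp}
\E[f\,\nabla^*\xi]=\E\langle\nabla f,\xi\rangle,\qquad \E(\nabla^*\xi)^2\le\E\|\xi\|^2+\E\|\nabla\xi\|_F^2 .
\end{equation}
Let $U,V$ be polynomial functions of $x$. Suppose we observe $\sqrt tV$ in independent standard Gaussian noise, together with other data not depending on $t$. Write $\langle\cdot\rangle$ for the posterior expectation and $\Cov_*$ for the posterior covariance. The Jacobian of $\langle U\rangle$ in the observation is $\sqrt t\Cov_*(U,V)$, and \cite{GSV,PP}
\begin{equation}\label{eq:immse}
\partial_tI(x;\text{data})=\tfrac12\E\|V-\langle V\rangle\|^2,\qquad \partial_t\E\|\langle U\rangle\|^2=\E\|\Cov_*(U,V)\|_F^2 .
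\end{equation}
For a random vector or matrix, $\Var$ is the sum of the variances of its entries. If $a,b$ are jointly Gaussian and centered, with covariances at most $s_aI$ and $s_bI$, then
\begin{equation}\label{eq:var}
\Var\cA(ab^\top)\le2s_as_bT,\qquad \Var\cS(aa^\top)\le2s_a^2v^2T .
\end{equation}
Indeed, $\Var(a^\top Bb)\le2s_as_b\|B\|_F^2$, and the squared Hilbert--Schmidt norm of the map $\cS$ is $\sum_{k,l}(\tr A_kA_l)^2\le v^2T$.

\paragraph{\textbf{A linear equation for the posterior mean}}
Let $\theta=\Lambda^{1/2}x$. For the analysis only, we add the side information
\[
u=h\theta+\sqrt h\,\zeta,\qquad h\ge0,
\]
with an independent $\zeta\sim\mathcal N(0,I_N)$. Unless stated otherwise, the posterior is given $(y,u)$. We put $m=\langle\theta\rangle$ and $\Sigma=\Cov_*(\theta,\theta)$.

\begin{lemma}\label{lem:tap}
Let $r=\Lambda^{-1/2}(\cA^*F-D)x$. For every $h\ge0$,
\begin{equation}\label{eq:tap}
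(1+h-H)\,m=u-\langle r\rangle .
\end{equation}
Moreover $\E\|r\|^2\le\frac32v^2T$, $\ \E\|H\theta-r\|^2=T$ and $\E\|H\|_F^2\le2T$.
\end{lemma}

\begin{proof}
The gradient in $x$ of the logarithm of the posterior density is
\[
-x+\cA^*(y-F)\,x+\Lambda^{1/2}(u-h\theta)=\Lambda^{1/2}\big(u-r-(1+h-H)\theta\big).
\]
Its posterior mean vanishes, which is \eqref{eq:tap}.

Let $K=\cA^*F$. Since $\nabla F_k=A_kx$, we have $(Kx-Dx)_i=\nabla^*(Ke_i)$. By \eqref{eq:ibp},
\[
\E\|r\|^2\le\E\|K\|_F^2+\sum_j\E\|\partial_jK\|_F^2\le v^2\big(\E\|F\|^2+\E\|\nabla F\|_F^2\big)=\tfrac32v^2T .
\]
Next, $H\theta-r=\Lambda^{-1/2}(\cA^*z+D)x$ has mean square $\tr\Lambda^{-1}(D+D^2)=T$. Finally, $\E\|H\|_F^2\le\E\|\cA^*z\|_F^2+\E\|K\|_F^2\le T+v^2T/2$.
\end{proof}

Equation \eqref{eq:tap} holds for all $h$, while $H$ does not depend on $h$. This constrains the spectrum of $H$.

\begin{lemma}\label{lem:spectrum}
For every $0<\delta\le\frac12$,
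\[
\E\|\one_{[1+\delta,\infty)}(H)\theta\|^2\le C\frac{v^2}{\delta^2}T,\qquad \E\rank\one_{[1-\delta,\infty)}(H)\le C\Big(\delta+\frac{v^2}\delta\Big)T .
\]
\end{lemma}

\begin{proof}
Let $\mu(J)=T^{-1}\E\rank\one_J(H)$ and $\nu(J)=T^{-1}\E\|\one_J(H)\theta\|^2$. Since $H$ is a function of the data, Jensen's inequality gives $\E\|\one_J(H)m\|^2\le T\nu(J)$. Since $\zeta$ is independent of $(x,y)$, we have $\E\|\one_J(H)u\|^2=T(h^2\nu(J)+h\mu(J))$. If $J\subset[1+h-s,1+h+s]$, then \eqref{eq:tap} gives
\begin{equation}\label{eq:window}
\sqrt{h^2\nu(J)+h\mu(J)}\le s\sqrt{\nu(J)}+2v .
\end{equation}
For $J=[1+\frac h2,1+\frac{3h}2]$ and $s=h/2$, this implies $\nu(J)\le16v^2/h^2$ and $\mu(J)\le16v^2/h$. Summing over $h=2\cdot3^j\delta$, $j\ge0$, gives the first claim and $\mu([1+\delta,\infty))\le Cv^2/\delta$.

Now take $J=[1-\delta,1+\delta]$, $h=\delta$ and $s=2\delta$. By Lemma~\ref{lem:tap}, $\nu(J)\le4T^{-1}\E\|H\theta\|^2\le C$. So \eqref{eq:window} gives $\mu(J)\le C(\delta+v^2/\delta)$.
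\end{proof}

\paragraph{\textbf{The posterior covariance}}
Let $G_h=(\Lambda^{-1}+h)^{-1}$ be the covariance of $\theta$ given $u$ alone, and put $k(h)=\tr(G_h-\E\Sigma)$.

\begin{lemma}\label{lem:cov}
We have $0\le k(h)\le T/(1+h)^2$. For every $\eta>0$ there is $h\in[\eta,2\eta]$ with $\Var\Sigma\le3T/\eta$.
\end{lemma}

\begin{proof}
By the van Trees inequality \cite{GL}, $\E\Sigma$ is at least the inverse of the total Fisher information about $\theta$. The prior contributes $\Lambda^{-1}$, the observation $y$ contributes $\Lambda^{-1}D$ on average, and $u$ contributes $h$. Hence $(1+h)^{-1}I\preceq\E\Sigma\preceq G_h$. The first claim follows from
\begin{equation}\label{eq:Gh}
G_h-(1+h)^{-1}I=(1+h)^{-1}(I+h\Lambda)^{-1}D\preceq(1+h)^{-2}D .
\end{equation}
By \eqref{eq:immse}, $k'(h)=\E\|\Sigma\|_F^2-\|G_h\|_F^2$. Since $G_h\preceq h^{-1}I$,
\[
\Var\Sigma\le\E\|\Sigma-G_h\|_F^2=k'(h)+2\langle G_h,G_h-\E\Sigma\rangle\le k'(h)+2T/h .
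\]
The average of $k'$ over $[\eta,2\eta]$ is at most $T/\eta$.
\end{proof}

\paragraph{\textbf{Directions with little signal}}
The dimension $N$ may be much larger than $T$. The next lemma lets us discard the directions in which $D$ is small.

\begin{lemma}\label{lem:light}
Let $0<\varepsilon\le1$, $0\le h\le1$ and $\Pi=\one_{[\varepsilon,\infty)}(D)$. Put $F^\Pi=\frac12\cA(\Pi xx^\top\Pi-\Pi)$ and $F^\circ=F-F^\Pi$. Then $\rank\Pi\le T/\varepsilon$ and
\[
\E\big\|\E[F^\circ\,|\,\Pi x,y,u]\big\|^2\le C(\varepsilon+v+\sqrt h)\,T .
\]
\end{lemma}

\begin{proof}
The rank bound follows from $\tr D=T$. In this proof the posterior is given $\Pi x$ and an observation of $\sqrt t\,(F^\circ,\sqrt h\,\theta)$ in standard noise. Let $e(t)=\E\|\langle F^\circ\rangle\|^2$, so that we must bound $e(1)$. The function $e$ is nondecreasing. It is at most $T/2$ because $F^\Pi=\E[F|\Pi x]$. By \eqref{eq:immse} there is $t\in[1,2]$ at which
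\[
\E\|\Gamma\|_F^2+\E\|\Gamma'\|_F^2\le T/2,\qquad\text{where }\ \Gamma=\Cov_*(F^\circ,F^\circ),\quad\Gamma'=\sqrt h\Cov_*(\theta,F^\circ).
\]
Let $J_a=\Pi^\perp[A_1a,\dots,A_La]$ and $x'=\Pi x+\frac12\Pi^\perp x$. Then $F^\circ_k=\nabla^*(\Pi^\perp A_kx')$. Integrating by parts in $e(t)=\sum_k\E[F_k^\circ\langle F_k^\circ\rangle]$ involves only derivatives in $\Pi^\perp x$, and gives
\[
e(t)=t\,\E\tr(J_{x'}\Gamma J_x^\top)+t\sqrt h\,\E\langle J_{x'},\Pi^\perp\Lambda^{1/2}\Gamma'\rangle .
\]
The second term is at most $C\sqrt h\,T$, because $\E\|J_{x'}\|_F^2\le T$ and $\|\Pi^\perp\Lambda\|\le2$.

Since $\Gamma\succeq0$, the first term is at most the sum of $\E\tr(\Gamma J_a^\top J_a)$ over $a\in\{x,x'\}$. The matrices $J_a^\top J_a$ and $J_aJ_a^\top=\Pi^\perp\cS(aa^\top)\Pi^\perp$ have the same nonzero eigenvalues, and $\E J_aJ_a^\top\preceq\varepsilon I$. Therefore
\[
\tr(\Gamma J_a^\top J_a)\le\varepsilon\tr\Gamma+\|\Gamma\|_F\|(J_aJ_a^\top-\varepsilon)_+\|_F\le\varepsilon\tr\Gamma+\|\Gamma\|_F\|J_aJ_a^\top-\E J_aJ_a^\top\|_F .
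\]
By \eqref{eq:var}, the expectation is at most $(\varepsilon/2+v)T$.
\end{proof}

We can now exhibit a good point of the convex program. It depends on the side information, so the algorithm cannot compute it.

\begin{proposition}\label{prop:oracle}
Let $v\le\alpha^{10}$, and build $\cB$ and $\pen$ from $(A_k)$ and $y$. There are $h>0$ and a matrix $X_0\succeq0$, which is a function of $(y,u)$, such that
\[
\E\big\|\langle F\rangle-\tfrac12\cB X_0\big\|^2+\E\pen(X_0)\le C\alpha T .
\]
\end{proposition}

\begin{proof}
Take $h\in[\alpha^{19},2\alpha^{19}]$ from Lemma~\ref{lem:cov}. Let $n=m-u/(1+h)$ and $X_0=nn^\top$. Write $x=\xi+b$ with $b=\Lambda^{-1/2}u/(1+h)$. Then $\xi$ and $b$ are jointly Gaussian, with covariances at most $I$ and $hI$, and $n=\Lambda^{1/2}\langle\xi\rangle$.

\emph{The penalty.} Equation \eqref{eq:tap} can be written in the two forms
\[
(1+h)\,n=\langle H\theta-r\rangle,\qquad (1+h-H)\,n=(1+h)^{-1}Hu-\langle r\rangle .
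\]
The first gives $\E\tr X_0\le T$. By Lemma~\ref{lem:tap}, $\E\|Hu\|^2\le ChT$, so the second gives
\[
\delta^{-1}\E\|P^\perp n\|^2\le C\delta^{-3}(h+v^2)T\le C\alpha T .
\]
The matrix $\cS_BX_0$ is positive and is dominated by the posterior mean of $\Lambda^{-1/2}\Pi\,\cS(\Pi\xi\xi^\top\Pi)\,\Pi\Lambda^{-1/2}$. The latter matrix has expectation at most $\Lambda^{-1}D$, and variance at most $2v^2T$ by \eqref{eq:var}. Since $\|\Lambda^{-1}D\|_F^2\le T$, we get $\E\|\cS_BX_0\|_F^2\le3T$.

\emph{The error.} Let $\cA_\Pi X=\cA(\Pi X\Pi)$, so that $\cB X_0=\cA_\Pi(\langle\xi\rangle\langle\xi\rangle^\top)$. Since $b$ is a function of the data,
\[
\langle xx^\top\rangle-\langle\xi\rangle\langle\xi\rangle^\top=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}+\langle\xi b^\top+bx^\top\rangle .
\]
By Lemma~\ref{lem:cov}, \eqref{eq:var} and Jensen's inequality, the vector $2\langle F^\Pi\rangle-\cB X_0$ therefore has variance at most $C(v^2/h+h)T\le C\alpha T$. Its mean is $-\cA_\Pi(\E\langle\xi\rangle\langle\xi\rangle^\top)$. This has squared norm at most $v^2T$, because $\E\langle\xi\rangle\langle\xi\rangle^\top$ has norm at most $1$ and trace at most $T$. Finally, $\E\|\langle F^\circ\rangle\|^2\le C\alpha T$ by Lemma~\ref{lem:light} with $\varepsilon=\alpha$.
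\end{proof}

\section{Analysis of the spectral algorithm}\label{sec:algo}

\paragraph{\textbf{The regression does not overfit}}
Bounding the noise term of the regression by an operator norm would cost a factor that grows with $N$. The term $\|\cS_BX\|_F^2$ in the penalty removes this factor.

\begin{lemma}\label{lem:width}
Let $\Pi$ be an orthogonal projector, let $B_k=\Pi B_k\Pi$ be any symmetric matrices, and let $g\sim\mathcal N(0,I_L)$. For all $a>0$ and $M\succ0$,
\[
\E\sup_{X\succeq0}\Big\{\langle g,\cB X\rangle-\tr(MX)-a\big(\tr X+\|\cS_BX\|_F^2\big)\Big\}\le a^{-2}\tr(\Pi M^{-1}).
\]
\end{lemma}

\begin{proof}
Let $M'$ be the inverse of $\Pi M^{-1}\Pi$ on the range of $\Pi$, extended by zero. It is a Schur complement of $M$, so $M\succeq M'$. Replacing $(X,M)$ by $(\Pi X\Pi,M')$ does not decrease the expression in braces. We may thus assume $\Pi=I$. Put
\[
\rho(X)=\tr X+\|\cS_BX\|_F^2,\qquad \Omega(X)=\tr(MX)+a\rho(X)-\frac2a\tr X^{1/2}.
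\]
Let $X_*(g)$ maximize $\langle g,\cB X\rangle-\Omega(X)$ over $X\succeq0$. By Cauchy--Schwarz,
\[
\|\cB X\|^2\le\tr X\cdot\tr\cS_BX\le\sqrt N\rho(X)^{3/2}.
\]
So the maximizer exists and grows at most polynomially in $g$. It is unique and positive definite, since $\tr X^{1/2}$ is strictly concave and has infinite slope at the boundary of the cone. By the implicit function theorem it is smooth, with $\partial_kX_*=(\nabla^2\Omega)^{-1}B_k$.

In a basis where $X=\diag(\xi_i)$, the Hessian of $-\frac2a\tr X^{1/2}$ multiplies the $(i,j)$ entry by the inverse of $a\sqrt{\xi_i\xi_j}(\sqrt{\xi_i}+\sqrt{\xi_j})$. The other terms of $\Omega$ are convex. Hence $\langle B,(\nabla^2\Omega)^{-1}B\rangle\le2a\tr(BXBX^{1/2})$ for symmetric $B$. Gaussian integration by parts gives
\[
\E\langle g,\cB X_*\rangle=\sum_k\E\langle B_k,\partial_kX_*\rangle\le2a\,\E\langle\cS_BX_*,X_*^{1/2}\rangle\le a\,\E\rho(X_*).
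\]
The supremum in the statement is at most $\langle g,\cB X_*\rangle-\Omega(X_*)$. Its expectation is therefore at most
\[
\E\Big[\frac2a\tr X_*^{1/2}-\tr(MX_*)\Big]=a^{-2}\tr M^{-1}-\E\big\|X_*^{1/2}M^{1/2}-a^{-1}M^{-1/2}\big\|_F^2.\qedhere
\]
\end{proof}

\paragraph{\textbf{An oracle inequality}}
The first step of the algorithm produces
\[
y'=\sqrt{1-\alpha}\,F+z',\qquad y''=F+\alpha^{-1/2}z'',
\]
where $z'$ and $z''$ are standard Gaussian and $x,z',z''$ are independent. The projector $P$ is a function of $y'$. Let $X_0\succeq0$ be any function of $(x,z',\zeta)$. By the minimality of $\hat X$,
\begin{multline*}
\|F-\hat F_\alpha\|^2\le\|F-\tfrac12\cB X_0\|^2+\pen(X_0)-\alpha^{-1/2}\langle z'',\cB X_0\rangle\\
+\alpha^{-1/2}\sup_{X\succeq0}\big\{\langle z'',\cB X\rangle-\alpha^{1/2}\pen(X)\big\}.
\end{multline*}
The third term has mean zero. For the fourth, we condition on $y'$ and apply Lemma~\ref{lem:width} with $a=\alpha^{3/2}/2$ and $M=aI+\alpha^{1/2}\delta^{-1}P^\perp$. Here $M^{-1}\preceq a^{-1}P+\alpha^{-1/2}\delta I$ and $\rank\Pi\le T/\alpha$. For any prior, we obtain
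\begin{equation}\label{eq:oracle}
\E\|F-\hat F_\alpha\|^2\le\E\|F-\tfrac12\cB X_0\|^2+\E\pen(X_0)+C\alpha^{-5}\big(\E\rank P+\delta T\big).
\end{equation}

Let $\MMSE(t)$ be the Bayes error for estimating $F$ from $\sqrt tF+z$. Assume $v\le\alpha^{10}$, and apply Section~\ref{sec:posterior} to the matrices $\sqrt{1-\alpha}\,A_k$ and the data $y'$. By Lemma~\ref{lem:spectrum}, the last term of \eqref{eq:oracle} is at most $C\alpha T$. Take $X_0$ from Proposition~\ref{prop:oracle}. Then $\frac12\cB X_0$ is within $C\alpha T$ of $\sqrt{1-\alpha}\,\E[F|y',u]$ in mean square, and hence of $\E[F|y',u]$. By Pythagoras' theorem, and since side information can only lower the Bayes error,
\begin{equation}\label{eq:slack}
\E\|F-\hat F_\alpha\|^2\le\MMSE(1-\alpha)+C\alpha T .
\end{equation}
It remains to show that $\MMSE(t)$ has no jump at $t=1$.

\section{The optimal error}\label{sec:error}

\paragraph{\textbf{The fixed-point equation}}
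We first show that the predicted error is Lipschitz in $t$, uniformly over all models.

\begin{lemma}\label{lem:dyson}
For $R\succ0$, equation \eqref{eq:dyson} has a unique solution $Q(t,R)$. It is nondecreasing in $(t,R)$ and is the unique maximizer in \eqref{eq:Phi}. As $h\downarrow0$, $Q(t,hI)$ decreases to the largest solution $Q_t$ for $R=0$. Moreover,
\[
\Phi(t,0)=\frac14\int_0^t\cE(Q_s)\,ds,\qquad 0\le\cE(Q_t)-\cE(Q_s)\le2T\log(t/s)\quad\text{for }0<s\le t .
\]
\end{lemma}

\begin{proof}
Let $R\succ0$. The gradient of the functional in \eqref{eq:Phi} is $\frac12(t\cS Q+R+I-(I-Q)^{-1})$, which is positive on $\ker Q$. So every maximizer is interior and solves \eqref{eq:dyson}.

The right side $\Psi(Q)$ of \eqref{eq:dyson} is monotone and concave for the semidefinite order, and $\Psi(0)\succ0$. Suppose that $Q=\Psi(Q)$ and $0\preceq Q'\preceq\Psi(Q')$. Let $s\le1$ be maximal with $sQ'\preceq Q$. If $s<1$, then $Q\succeq\Psi(sQ')\succeq sQ'+(1-s)\Psi(0)$, which contradicts maximality. Thus $Q'\preceq Q$. This gives uniqueness, monotonicity and the statement on $Q_t$. By the envelope theorem,
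\begin{equation}\label{eq:envelope}
\partial_t\Phi=\tfrac14\cE(Q(t,R)),\qquad\nabla_R\Phi=\tfrac12Q(t,R).
\end{equation}
Integrating in $t$ and letting $R\to0$ gives the formula for $\Phi(t,0)$.

Now write $Q=Q(t,R)$ and $G=I-Q$. By \eqref{eq:dyson}, $t\cS Q\preceq G^{-1}Q$. The self-adjoint map $B\mapsto tG^{1/4}\cS(G^{1/4}BG^{1/4})G^{1/4}$ preserves the semidefinite order, and it sends $G^{-1/2}Q\succ0$ to a smaller matrix. Its powers are therefore bounded, so its norm is at most one. That is,
\[
t\,\cE(B)\le\tr(G^{-1/2}BG^{-1/2}B)\qquad\text{for symmetric }B.
\]
Let $\mathcal LB=G^{-1}BG^{-1}-t\cS B$. In a basis where $Q=\diag(q_i)$, and with $g_i=1-q_i$, we get
\[
\langle B,\mathcal LB\rangle\ge\sum_{i,j}B_{ij}^2\big((g_ig_j)^{-1}-(g_ig_j)^{-1/2}\big)\ge\sum_iB_{ii}^2\,q_i/g_i^2 .
\]
The first inequality shows that $\mathcal L$ is invertible. So $Q$ is differentiable in $t$, with $\mathcal L\dot Q=\cS Q$ and $\dot Q\succeq0$. Let $\beta=\frac12\partial_t\cE(Q)=\langle\dot Q,\cS Q\rangle=\langle\dot Q,\mathcal L\dot Q\rangle$. By Cauchy--Schwarz,
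\[
t\beta\le\langle\dot Q,G^{-1}Q\rangle=\sum_i\dot Q_{ii}\,q_i/g_i\le\sqrt{\beta\tr Q}.
\]
Also $Q\preceq R+tD$. Hence $\partial_t\cE(Q)\le2(\tr R+tT)/t^2$. Integrate and let $R\to0$.
\end{proof}

\paragraph{\textbf{The posterior covariance is a free resolvent}}
Let $\ell_k$ be the creation operators on the full Fock space over $\mathbb C^L$. Let $\tau$ be the vacuum state, $p_0=1-\sum_k\ell_k\ell_k^*$ the vacuum projector, and $s_k=\ell_k+\ell_k^*$. For symmetric matrices $M_k$, put $Z=\sum_kz_kM_k$ and $Z_\free=\sum_kM_k\otimes s_k$. We use two known facts. First, if $B$ is symmetric and $B-Z_\free$ is invertible, then $G=(\mathrm{id}\otimes\tau)(B-Z_\free)^{-1}$ solves the Dyson equation $G^{-1}=B-\sum_kM_kGM_k$, see \cite{Leh,BBvH}. Second, by \cite[Theorem~2.8 and Corollary~2.9]{BBvH},
\begin{equation}\label{eq:bbvh}
\big\|\E\phi(Z)-(\mathrm{id}\otimes\tau)\phi(Z_\free)\big\|\le C\,\big\|(\tr M_kM_l)_{k,l}\big\|\,\Big\|\sum_kM_k^2\Big\|\,\|\phi\|_{W^{6,1}(\R)} .
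\end{equation}

\begin{lemma}\label{lem:free}
Let $0<\eta\le1$, $h\ge\eta$ and $G^\free_h=\Lambda^{1/2}(I-Q(1,h\Lambda))\Lambda^{1/2}$. Then
\[
\|\E\Sigma-G_h^\free\|_1\le C\sqrt v\,\eta^{-7}(N+T).
\]
\end{lemma}

\begin{proof}
Take $M_k=\Lambda^{-1/2}A_k\Lambda^{-1/2}$. As in \cite{Leh}, we have the factorization
\[
\Lambda\otimes1-\sum_kA_k\otimes s_k=I\otimes p_0+\sum_k(A_k\otimes1-I\otimes\ell_k)(A_k\otimes1-I\otimes\ell_k)^*\succeq I\otimes p_0 .
\]
The same holds with $-A_k$, so $\|Z_\free\|\le1$. It also follows that
\[
G:=(\mathrm{id}\otimes\tau)\Big((1+h)\Lambda-\sum_kA_k\otimes s_k\Big)^{-1}\preceq I .
\]
The Dyson equation reads $G^{-1}=I+h\Lambda+\cS(I-G)$. By Lemma~\ref{lem:dyson}, $I-G=Q(1,h\Lambda)$. Hence $G_h^\free=(\mathrm{id}\otimes\tau)(1+h-Z_\free)^{-1}$.

The first two norms on the right of \eqref{eq:bbvh} are at most $v^2$ and $1$. Also $\|\phi(H)-\phi(Z)\|_F\le\|\phi'\|_\infty\|\cA^*F\|_F$. Therefore
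\begin{equation}\label{eq:compare}
\big\|\E\phi(H)-(\mathrm{id}\otimes\tau)\phi(Z_\free)\big\|_1\le Cv(N+T)\|\phi\|_{W^{6,1}} .
\end{equation}
Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,1+\eta/2]$, with $\|\chi^{(j)}\|_\infty\le C\eta^{-j}$ for $j\le6$. Let $\phi(\lambda)=\chi(\lambda)/(1+h-\lambda)$. By \eqref{eq:compare}, both $\|\E\phi(H)-G_h^\free\|_1$ and $\E\tr(1-\chi)(H)$ are at most $Cv\eta^{-7}(N+T)$.

Integration by parts in $\zeta$ gives $\E\Sigma=h^{-1/2}\E[m\zeta^\top]$. By \eqref{eq:tap}, $m=\phi(H)(u-\langle r\rangle)+(1-\chi)(H)m$. Since $\zeta$ is independent of $(x,y)$, for every deterministic $U$ with $\|U\|\le1$ we have
\[
\sqrt h\,\big\langle U,\E\Sigma-\E\phi(H)\big\rangle=\E\big\langle(1-\chi)(H)U\zeta,\,m\big\rangle-\E\big\langle\phi(H)U\zeta,\,\langle r\rangle\big\rangle .
\]
The first term is at most $(\E\tr(1-\chi)(H))^{1/2}(N+T)^{1/2}$ in absolute value, and the second is at most $C\eta^{-1}v\sqrt{NT}$. Take the supremum over $U$.
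\end{proof}

\paragraph{\textbf{Proofs of the main results}}
By Cauchy--Schwarz in $\sum_k\tr(V^\top A_kWA_k)$, for all matrices $V,W$,
\begin{equation}\label{eq:cut}
|\langle V,\cS W\rangle|\le\sqrt T\,\|W\|\,\min\big(\|D^{1/2}V\|_F,\|VD^{1/2}\|_F\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
All the quantities involved lie in $[0,T]$, so we may assume that $v$ is small. Put $f(t)=tT/4-I(x;\sqrt tF+z)$.

\emph{Step 1: a bound that depends on $N$.} By \eqref{eq:immse}, $I(x;y\,|\,u)$ has derivative $-k(h)/2$ in $h$. It is at most $\frac12\E\|F-\E[F|u]\|^2$, so it vanishes as $h\to\infty$. Let $k_*(h)=\tr(G_h-G_h^\free)$. By \eqref{eq:envelope}, the quantity
\[
\frac T4-\Phi(1,h\Lambda)+\Phi(0,h\Lambda)=\frac14\int_0^1\big(T-\cE(Q(t,h\Lambda))\big)\,dt
\]
has derivative $-k_*(h)/2$, and it also vanishes as $h\to\infty$. Hence
\[
f(1)-\Phi(1,0)=\frac12\int_0^\infty\big(k_*(h)-k(h)\big)\,dh .
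\]
Equation \eqref{eq:dyson} gives $(1+h)^{-1}I\preceq G_h^\free\preceq G_h$. By \eqref{eq:Gh}, both $k$ and $k_*$ lie in $[0,T/(1+h)^2]$. Using Lemma~\ref{lem:free} on $[\eta,1/\eta]$, we get
\begin{equation}\label{eq:step1}
|f(1)-\Phi(1,0)|\le C\eta T+C\sqrt v\,\eta^{-8}(N+T).
\end{equation}

\emph{Step 2: removing $N$.} Let $\Pi=\one_{[\varepsilon,\infty)}(D)$. Let $f_\Pi$ and $\Phi_\Pi$ be the values of $f(1)$ and $\Phi(1,0)$ for the matrices $\Pi A_k\Pi$, acting on the range of $\Pi$. This model has dimension at most $T/\varepsilon$, and its parameters are at most $v$ and $T$.

Observe $\sqrt sF$ and $\sqrt{1-s}\,F^\Pi$ in independent standard noise. The quantity $\frac s2\E\|F\|^2+\frac{1-s}2\E\|F^\Pi\|^2-I(x;\text{data})$ goes from $f_\Pi$ at $s=0$ to $f(1)$ at $s=1$. By \eqref{eq:immse}, its derivative is $\frac12\E(\|\langle F\rangle\|^2-\|\langle F^\Pi\rangle\|^2)$, where the posterior is given these data. They can be simulated from $(\Pi x,y)$, so Lemma~\ref{lem:light} with $h=0$ gives $|f(1)-f_\Pi|\le C\sqrt{\varepsilon+v}\,T$.

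Next, $\Phi_\Pi\le\Phi(1,0)$ by restricting the maximum. Let $Q$ be a maximizer for $\Phi(1,0)$. Since $\Phi(1,0)\ge0$ and $q+\log(1-q)\le-q^2/2$, we have $\|Q\|_F^2\le\cE(Q)\le T$. Replacing $Q$ by $\Pi Q\Pi$ does not decrease the trace term in \eqref{eq:Phi}, by interlacing. It changes $\cE$ by at most $4\sqrt\varepsilon\,T$, by \eqref{eq:cut} applied to the two terms of $Q-\Pi Q\Pi=\Pi^\perp Q+\Pi Q\Pi^\perp$. So $|\Phi(1,0)-\Phi_\Pi|\le\sqrt\varepsilon\,T$.

Apply \eqref{eq:step1} to the compressed model with $\eta=v^{1/22}$ and $\varepsilon=\eta^2$. This proves the first claim.

\emph{Step 3: the derivative.} Rescaling the $A_k$ gives $|f(t)-\Phi(t,0)|\le Cv^{1/22}T$ for $t\in[\frac12,2]$. By \eqref{eq:immse}, $f$ is convex and $f'(t)=T/4-\MMSE(t)/2$. By Lemma~\ref{lem:dyson}, $\partial_t\Phi(t,0)=\cE(Q_t)/4$ is $T$-Lipschitz on this interval. Bounding $f'$ by its left and right difference quotients of step $v^{1/44}$ yields
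\begin{equation}\label{eq:mmset}
\big|\MMSE(t)-\tfrac12(T-\cE(Q_t))\big|\le Cv^{1/44}T\qquad\text{for }t\in[\tfrac34,1].
\end{equation}
The second claim is the case $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:mmset} and Lemma~\ref{lem:dyson}, $\MMSE(1-\alpha)\le\MMSE+C(\alpha+v^{1/44})T$. Insert this in \eqref{eq:slack}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $B$ attain $\gamma$. Then $0\le\gamma\le1$ and $\|B\|_F^2\le\cE(B)\le T$. Taking $Q=sB$ with $s=\gamma/2$ in \eqref{eq:Phi} gives
\[
\tfrac14\cE(Q_1)\ge\Phi(1,0)\ge\big(s^2\gamma/4-s^3/3\big)T=\gamma^3T/48 .
\]
Conversely, \eqref{eq:dyson} gives $\tr Q_1\le T$ and $\cE(Q_1)=\tr Q_1^2(I-Q_1)^{-1}$. So $\tr Q_1^3\le\cE(Q_1)-\tr Q_1^2\le\gamma T$, and $\tr Q_1^2\le\sqrt\gamma\,T$ by Cauchy--Schwarz. Hence $\cE(Q_1)\le2\sqrt\gamma\,T$. The statements on recovery follow from Theorems~\ref{thm:main} and~\ref{thm:formula}.
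\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:univ}}

Inequality \eqref{eq:oracle} holds for every prior, so we only need a good matrix $X_0$ and a bound on $\rank P$. We approximate the posterior mean of the Gaussian model by a polynomial, and show that the performance of this polynomial does not depend on the prior. Constants may now depend on $\kappa$. Note that $T\le\kappa N$.

\paragraph{\textbf{Fourth moments of smooth vectors}}
For a random matrix $M$, put $[M]_p=(N^{-1}\E\|M\|_p^p)^{1/p}$. These norms satisfy H\"older's inequality, and they increase with $p$ when $M$ has $N$ rows. Let $J_a=[A_1a,\dots,A_La]$, so that $\cS(ab^\top)=J_aJ_b^\top$. Let $\mathcal R(W)=(\tr A_kWA_l)_{k,l}$. By complete positivity, $\cS$ and $\mathcal R$ have norm at most $\kappa$ for $\|\cdot\|_1$, and at most $\kappa$ and $v^2$ respectively for the operator norm. By interpolation, they and their adjoints are bounded on every Schatten class, and $\|\mathcal R(W)\|_F\le Cv\|W\|_F$.

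Let $g,g'$ be independent standard Gaussian vectors, and let $a=a(g)$ be centered, with a Jacobian $\nabla a$ that has finite moments. We use three classical facts.
\begin{itemize}[wide=1pt,topsep=2pt]
\item For convex $\Psi$, $\ \E\Psi(a)\le\E\Psi(\frac\pi2\nabla a(g)\,g')$ \cite{Pis86}.
\item For $p\ge2$ and deterministic matrices $M_j$ \cite[Section~9.8]{Pis03},
\[
\Big(\E\Big\|\sum_jg_jM_j\Big\|_p^p\Big)^{2/p}\le Cp\max\Big(\Big\|\sum_jM_jM_j^\top\Big\|_{p/2},\Big\|\sum_jM_j^\top M_j\Big\|_{p/2}\Big).
\]
\item $\E[af]=\E[\Theta_a\nabla f]$, where $\Theta_a=\int_0^\infty e^{-s}\mathsf P_s\nabla a\,ds$ and $\mathsf P_s$ is the Ornstein--Uhlenbeck semigroup \cite{NP}.
\end{itemize}
We put $\Gamma_{ab}=\Theta_a(\nabla b)^\top$. Then $\E\Gamma_{ab}=\E ab^\top$ and $[\Gamma_{ab}]_p\le[\nabla a]_{2p}[\nabla b]_{2p}$.

\begin{lemma}\label{lem:wick}
Let $a,b$ be centered $\R^N$-valued functions of $g$ as above. Then $[J_a]_p\le C\sqrt p\,[\nabla a]_p$ for $p\ge2$. If $[\nabla a]_4$ and $[\nabla b]_4$ are bounded, then
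\[
[\cS(ab^\top-\E ab^\top)]_2=O(\sqrt v),\qquad \E\langle\cA(aa^\top),\cA(bb^\top)\rangle=2\,\cE(\E ab^\top)+O(\sqrt v\,N).
\]
\end{lemma}

\begin{proof}
The first bound follows from the first two facts with $M_j=J_{\partial_ja}$. The two sums are then $\cS(\nabla a\nabla a^\top)$ and $\mathcal R(\nabla a\nabla a^\top)$. Next,
\[
\sum_j\|\cS(\partial_ja\,b^\top)\|_F^2=\langle\mathcal R(\nabla a\nabla a^\top),J_b^\top J_b\rangle\le Cv\|\nabla a\|_4^2\|J_b\|_4^2,
\]
and likewise with $a$ and $b$ exchanged. The Gaussian Poincar\'e inequality gives the second bound. By the third fact,
\[
\E\langle\cA(aa^\top),\cA(bb^\top)\rangle=\E\langle\cA\Gamma_{aa},\cA(bb^\top)\rangle+2\,\E\langle\Gamma_{ab},\cS(ab^\top)\rangle .
\]
The last term is $2\cE(\E ab^\top)+O(\sqrt vN)$ by the second bound, and $\E\|\cA\Gamma_{aa}\|^2=O(v^2N)$. Taking first $a=b$ shows that $\E\|\cA(bb^\top)\|^2=O(N)$. The claim follows.
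\end{proof}

\paragraph{\textbf{Universality of polynomials}}
Let $\mathsf Y=\cA^*y$. A \emph{word} is a product of a fixed number of factors, each equal to $\mathsf Y$ or to a deterministic matrix of norm at most one. A \emph{word vector} is a fixed finite linear combination of vectors $Wx$ and $W\zeta$, with $W$ a word.

Consider a prior of type (b), and regard all variables as functions of $(g,z,\zeta)$. The first two facts give $[\cA^*z]_p\le C\sqrt p$. Since $\sum_j(\cA^*\partial_jF)^2=\mathcal R^*(\nabla F\nabla F^\top)$ and $\nabla F=J_x^\top\nabla\varphi$, they also give $[\cA^*F]_p\le Cp$. Moreover $[\cA^*F]_2\le Cv$. By interpolation,
\begin{equation}\label{eq:Ksmall}
[\mathsf Y]_p\le Cp,\qquad[\mathsf Y-\cA^*z]_p\to0\qquad\text{for every }p\ge2 .
\end{equation}
Word vectors are odd in $(g,\zeta)$, hence centered. We have $\nabla(\mathsf Ya)=\mathsf Y\nabla a+J_a\nabla y$, where $\nabla y=[J_x^\top\nabla\varphi,\,I,\,0]$. For $2\le q\le s$ and $1/q'=1/q+1/s$, Lemma~\ref{lem:wick} gives $[\nabla(\mathsf Ya)]_{q'}\le Cs[\nabla a]_q$. If $W$ has $j$ factors $\mathsf Y$, we iterate this with $s=p(j+1)$, starting from $q=s$, and get
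\begin{equation}\label{eq:regular}
[\nabla(Wx)]_p+[\nabla(W\zeta)]_p\le\big(Cp(j+1)\big)^{j+1}.
\end{equation}
So Lemma~\ref{lem:wick} applies to all word vectors.

\begin{lemma}\label{lem:universal}
Let $a,b$ be word vectors. Under the priors of Theorem~\ref{thm:univ}, the quantities
\[
\E\|a\|^2,\qquad\E\|\cS(aa^\top)\|_F^2,\qquad\E\langle\cA(aa^\top),\cA(bb^\top)\rangle
\]
differ by $o(N)$ from their values under the Gaussian prior.
\end{lemma}

\begin{proof}
\emph{Type (b).} By Lemma~\ref{lem:wick}, it suffices to compare the matrices $\E ab^\top$ in the norm $[\cdot]_2$. They equal $\E\Gamma_{ab}$, so they are bounded in $[\cdot]_4$, and it suffices to compare them in $[\cdot]_1$. We test against a deterministic matrix of norm at most one and average over $\zeta$. This leaves quantities $\E\tr W$ and $\E\,x^\top Wx$, with $W$ a word. The first kind is handled by \eqref{eq:Ksmall}.

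For the second, fix $z$ and let $f(x)=x^\top Wx$, where $W$ depends on $x$ through $y$. Let $x_s=\sqrt s\,x+\sqrt{1-s}\,x'$, with $x'$ an independent standard Gaussian vector. Then $x_s$ is of type (b), and
\begin{equation}\label{eq:interp}
\frac d{ds}\E f(x_s)=\frac12\E\langle\Gamma_{xx}-I,\nabla^2f(x_s)\rangle .
\end{equation}
Derivatives in $x$ satisfy $(\partial_i\mathsf Y)b=\cS(bx^\top)e_i$ and $a^\top(\partial_i\partial_j\mathsf Y)b=(\cA^*\cA(ab^\top))_{ij}$. So $\nabla^2f(x)$ is a fixed finite sum of terms of the forms
\[
W',\qquad W'\,\cS(b'x^\top),\qquad\cS(xa'^\top)\,W'\,\cS(b'x^\top),\qquad\cA^*\cA(a'b'^\top)
\]
and their transposes, where $W'$ is a word and $a',b'$ are word vectors. We evaluate these at $x_s$.

The last form is $O(v)$ in $[\cdot]_2$, by Lemma~\ref{lem:wick} and polarization. Each factor $\cS(\cdot)$ is bounded in every $[\cdot]_p$ and concentrates in $[\cdot]_2$, hence in every $[\cdot]_p$. We may therefore replace it by its mean. By \eqref{eq:Ksmall}, we may replace $\mathsf Y$ by $\cA^*z$ in $W'$. Thus $\nabla^2f(x_s)$ is a function of $z$ alone, up to an error that is $o(1)$ in $[\cdot]_2$ uniformly in $s$. The matrix $\Gamma_{xx}-I$ is bounded, centered and independent of $z$. So \eqref{eq:interp} is $o(N)$.

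\emph{Type (a).} Each quantity is the expectation of a polynomial in $x$ of degree at most some fixed $2d$. Subtract its Gaussian value and divide by $N$. The result is a polynomial of degree at most $d$ in the moments $(\E x_1^4,\dots,\E x_1^{2d})$.

Perturb the standard Gaussian density by small, smooth, even, compactly supported functions that preserve mass and variance. The moments of these laws fill an open set. The monotone map that transports the Gaussian law to such a law is odd and Lipschitz, so the corresponding product priors are of type (b), for some Lipschitz constant. Our polynomials therefore tend to zero on an open set. Their degrees and numbers of variables are fixed, so they tend to zero everywhere.
\end{proof}

\paragraph{\textbf{Conclusion}}
We work in the model used in step (2) of the algorithm, and rename its matrices and data $A_k$ and $y$. By Lemma~\ref{lem:dyson}, this changes $T-\cE(Q_1)$ by $O(\alpha N)$. It also rescales $F$, which changes the error of $X_0$ below by $O(\alpha N)$. Let $h=\alpha^{19}$. It suffices to prove the bound along a subsequence of any given subsequence.

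First take the Gaussian prior. Let $\chi_0$ be continuous with values in $[0,1]$, equal to $1$ on $(-\infty,1+h/4]$ and to $0$ on $[1+h/2,\infty)$. Put $\phi_0(\lambda)=\chi_0(\lambda)/(1+h-\lambda)$. By Lemmas~\ref{lem:tap} and~\ref{lem:spectrum}, $\E\|m-\phi_0(H)u\|^2=o(N)$.

The measures $\omega(J)=N^{-1}\E\|\one_J(H)u\|^2$ have uniformly exponential tails, by \eqref{eq:regular} and the Poincar\'e inequality. Along a subsequence they converge, with all their moments, to a measure $\omega_\infty$ with exponential tails. Polynomials are then dense in $L^2((1+\lambda^2)\omega_\infty)$. Choose a fixed polynomial $\pi$ close to $\phi_0$ in this space, and let $a=\pi(H)u$. Since $\E\|u\|^2\le ChN$, we eventually have
\begin{equation}\label{eq:a1}
\E\|a-m\|^2\le hN,\qquad\E\|(1+h-H)a\|^2\le ChN .
\end{equation}
Let $\Pi'$ be the spectral projector of $\E(a-m)(a-m)^\top$ on $[0,1]$, and let $a'=\Pi'a$. The kernel of $\Pi'$ has dimension at most $hN$, and $\E mm^\top\preceq\Lambda$. Hence
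\begin{equation}\label{eq:a2}
\E\|a'-m\|^2+\E\|a'-a\|^2\le ChN,\qquad\E a'a'^\top\preceq CI,
\end{equation}
with $C$ independent of $\pi$. Put $X_0=a'a'^\top$ and $b=\Pi\Lambda^{-1/2}a'$. Then $\cB X_0=\cA(bb^\top)$, and
\begin{equation}\label{eq:penbound}
\pen(X_0)\le2\delta^{-1}\|a'-a\|^2+2\delta^{-3}\|(1+h-H)a\|^2+\alpha\big(\|a'\|^2+\|\cS(bb^\top)\|_F^2\big).
\end{equation}
By \eqref{eq:a1}, \eqref{eq:a2} and Lemma~\ref{lem:wick}, the right side has expectation at most $C\alpha N+o(N)$.

Let $Q=Q(1,h\Lambda)\succeq Q_1$. By Lemma~\ref{lem:free}, the matrix $\E\,x\langle x\rangle^\top=\E\langle x\rangle\langle x\rangle^\top$ is within $o(N)$ of $Q$ in $\|\cdot\|_1$. Both have norm at most one, so they are within $o(\sqrt N)$ in $\|\cdot\|_F$. By \eqref{eq:a2}, $\E xb^\top$ and $\E bb^\top$ are then within $C\sqrt{hN}$ of $Q\Pi$ and $\Pi Q\Pi$ in $\|\cdot\|_F$. Using Lemma~\ref{lem:wick} and $\|\cA I\|^2\le v^2N$, and then \eqref{eq:cut}, we eventually have
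\begin{equation}\label{eq:riskbound}
\begin{aligned}
\E\|F-\tfrac12\cA(bb^\top)\|^2&\le\tfrac12\big(T-2\cE(Q\Pi)+\cE(\Pi Q\Pi)\big)+C\sqrt h\,N\\
&\le\tfrac12\big(T-\cE(Q_1)\big)+C\sqrt\alpha\,N .
\end{aligned}
\end{equation}

Now take the given prior, and define $a,a',b,X_0$ by the same formulas, with the same $\pi$ and $\Pi'$. The vectors $a,a',b$ are word vectors. By Lemma~\ref{lem:universal}, the left side of \eqref{eq:riskbound} and the expectation of the right side of \eqref{eq:penbound} change by $o(N)$.

Finally, let $H^G$ be the matrix \eqref{eq:H} for a Gaussian signal with the same noise. Since $\E\|F\|^2=O(N)$ for both priors, $\E\|H-H^G\|_F^2=O(v^2N)$. By the Hoffman--Wielandt inequality and Lemma~\ref{lem:spectrum},
\[
\E\rank P\le\E\rank\one_{[1-2\delta,\infty)}(H^G)+\delta^{-2}\E\|H-H^G\|_F^2\le C\delta N+o(N).
\]
Inserting these bounds in \eqref{eq:oracle} proves Theorem~\ref{thm:univ}.\qed

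\end{document}
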